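# Universality of PCTL with Silent States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Satisfiability of PCTL is undecidable, but this does not tell us which systems a PCTL formula can demand. We answer that question for specifications that may use auxiliary propositions and silent states, both invisible to an observer. Consider a class of Markov chains with countably many members up to bisimilarity. We prove that it is the observable behaviour of the finite models of some formula if, and only if, it is, up to bisimilarity, a recursively enumerable class of finite chains with algebraic probabilities. It is the observable behaviour of the countable models of some formula if, and only if, its closure under bisimilarity is $\Sigma^1_1$. The countability assumption cannot be dropped. For ordinary PCTL, with nothing hidden, we deduce that the real number fields over which a formula has a finite model can form any recursively enumerable upward closed family. In particular, no finite supply of coins, fair or biased, suffices to give finite-state implementations of all finitely satisfiable formulas.

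## 1 Introduction

PCTL [8] is the standard branching-time logic for Markov chains. Its satisfiability problem is decidable for the qualitative fragment [3] and for the step-bounded fragment [4], and finite satisfiability is decidable for several further fragments [5, 11]. For the full logic, Chodil and Kučera proved that finite satisfiability is undecidable [6] and that general satisfiability is $\Sigma^1_1$-hard [7].

Bertrand, Fearnley, and Schewe [1] argued that satisfiability is not what a designer needs to know. A model is of little use if it is infinite, or if its probabilities cannot be produced by a physical device. They therefore search for *simple* models, which are finite and are driven by a fair coin. They also give a formula whose only four-state model has irrational probabilities. That formula has a rational model with seven states, so the example leaves open whether extra states can always remove such probabilities. Behind this lies a broader question, which undecidability does not answer.

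"Which systems can a PCTL specification force us to build?"

In other areas, undecidability was followed by a theorem of this kind. The finitely generated subgroups of finitely presented groups are exactly the recursively presented ones [9], and there is a similar theorem for tilings [10]. In both cases a finite description, helped by auxiliary structure, imposes an arbitrary effective condition. We prove the corresponding theorem for PCTL.

**Results**

We let a formula use auxiliary propositions and mark some states as *silent*. An observer sees neither, and what remains of a model is again a Markov chain, which we call a *view*. Our main result, Theorem 6, concerns classes of chains with countably many members up to bisimilarity. Up to bisimilarity, such a class consists of the views of

- the finite models of some formula if, and only if, it is a recursively enumerable class of finite chains with algebraic probabilities;
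- the countable models of some formula if, and only if, it is $\Sigma^1_1$.

For example, finite models can be made to display a coin of bias $p$ exactly when $p$ is algebraic, and countable models exactly when $p$ is hyperarithmetical. Countability is needed, because no formula specifies the class of all coins.

**Consequences for bounded satisfiability**

Our construction preserves the field generated by the transition probabilities. This gives results about ordinary models, in which nothing is hidden. We determine exactly which families of real number fields arise as the fields over which a formula has a finite model. We also show that a subfield of $\mathbb R$ is adequate for all finitely satisfiable formulas if, and only if, it contains every real algebraic number.

Hence the search for simple models is incomplete for finite satisfiability, however large the bound, and adding finitely many biased coins does not repair it. Chakraborty and Katoen [4] showed that rational probabilities do suffice for step-bounded PCTL and for a probabilistic $\mu$-calculus, which they contrast with full PCTL. We know of no earlier proof that a finitely satisfiable PCTL formula can lack rational models of every finite size.

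**Techniques**

Probabilities were used to store counters in [2, 6, 7]. From [6, 7] we take the idea of storing numbers as next-step probabilities and relating them by means of constant thresholds and a cyclic clock. Those papers use convex geometry to prevent a model from averaging different counter values. We instead require a discounted sum of squared errors to vanish. To obtain prescribed irrational probabilities, we let the model choose the bias of a coin, require this bias to be a martingale, and test it infinitely often. The tests use the block simulations of Mossel and Peres [15]. Our formulas use the next and until operators, whereas the hardness result of [7] needs only eventually and always.

## 2 Preliminaries

### 2.1 Markov chains

▶ **Definition 1** (Markov chain). A Markov chain $\mathcal M=(S,\mathbf P,\iota,L)$ consists of a finite or countable set $S$, a stochastic matrix $\mathbf P$ on $S$, an initial state $\iota$, and a map $L$ that assigns a set of atomic propositions to each state.

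A *path* is a sequence of states in which every step has positive probability. We always discard states that are not reachable from $\iota$. We write $\Pr^s$ and $\mathbb E^s$ for probability and expectation over the random path $s_0s_1\cdots$ with $s_0=s$.

The field generated by the transition probabilities is denoted $\mathbb Q(\mathcal M)$, and $\mathcal M$ is *over* a field $K$ if $\mathbb Q(\mathcal M)\subseteq K$. An *algebraic chain* is a finite chain whose probabilities are algebraic numbers. Algebraic chains have finite descriptions, so we may speak of recursively enumerable (r.e.) classes of them.

▶ **Definition 2** (Bisimulation). A relation $R\subseteq S\times S'$ is a bisimulation between $\mathcal M$ and $\mathcal M'$ if, for all $(s,s')\in R$, we have $L(s)=L'(s')$ and some probability distribution on $R$ has the marginals $\mathbf P(s,\cdot)$ and $\mathbf P'(s',\cdot)$. The chains are *bisimilar* if a bisimulation relates their initial states.

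This is the coupling form of probabilistic bisimilarity [12]. Every finite chain is bisimilar to a finite *minimal* chain, in which no two distinct states are bisimilar. The minimal chain is unique up to isomorphism.

### 2.2 PCTL

State formulas $\phi$ and path formulas $\tau$ are given by

$$\phi::=\top\mid a\mid\neg\phi\mid\phi\wedge\phi\mid\mathbb P_{\bowtie\lambda}\tau,\qquad \tau::=\bigcirc\phi\mid\phi\,\mathcal U\,\phi\mid\phi\,\mathcal U^{\le n}\,\phi,$$

where $a$ is a proposition, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and $\lambda\in[0,1]$ is rational. A path satisfies $\bigcirc\phi$ if $s_1\models\phi$. It satisfies $\phi\,\mathcal U\,\phi'$ if some $s_i$ satisfies $\phi'$ and all earlier states satisfy $\phi$; for $\mathcal U^{\le n}$ we also require $i\le n$. A state $s$ satisfies $\mathbb P_{\bowtie\lambda}\tau$ if $\Pr^s(\tau)\bowtie\lambda$. A chain is a *model* of $\phi$ if $\iota\models\phi$.

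We abbreviate $\top\,\mathcal U\,\phi$ by $\Diamond\phi$, its bounded version by $\Diamond^{\le n}\phi$, and $\mathbb P_{=0}\Diamond\neg\phi$ by $\mathbb P_{=1}\Box\phi$. A chain is a model of $\mathbb P_{=1}\Box\phi$ exactly when all of its states satisfy $\phi$.

## 3 Setting and problem statement

A formula has a simple model if, and only if, it has a finite model over $\mathbb Q$ [1, Proposition 6]. We begin with an example showing that this is stronger than having a finite model. Let $k_0,k_1,k_2$ be mutually exclusive combinations of two propositions, with indices read modulo 3, and let $a$ be a third proposition. We define:

$$\chi_i(\theta):=\mathbb P_{=1/8}\Big(\big(k_i\vee(k_{i+1}\wedge\theta)\big)\,\mathcal U\,(k_{i+2}\wedge\neg\theta)\Big),$$

$$\psi:=k_0\wedge\mathbb P_{=1}\Box\bigwedge_{i=0}^2\Big(k_i\to\mathbb P_{=1}(\bigcirc k_{i+1})\wedge\chi_i(a)\wedge\chi_i(\neg a)\Big).$$

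▶ **Proposition 3.** *The formula $\psi$ has a model with six states, but no finite model over $\mathbb Q$.*

**Proof.** The $k_i$ form a clock. The formula says that, from every state, the next two states show the pattern $(a,\neg a)$ with probability $1/8$, and likewise the pattern $(\neg a,a)$. We obtain a six-state model by making $a$ true independently in each step with probability $(2+\sqrt2)/4$.

In any model, let $x(s)=\Pr^s(s_1\models a)$. The two patterns are equally likely, so $x(s)=\Pr^s(s_2\models a)=\sum_t\mathbf P(s,t)x(t)$. If the model is finite, then $x$ attains its maximum $z$ at some state, and therefore at all successors of that state. This gives $z(1-z)=1/8$. So $z$ is irrational, and it is a finite sum of transition probabilities. ◀

To describe everything that a formula can force, we separate the observable part of a model from its internal workings. Fix a finite nonempty set $O$ of *observable* propositions and a further proposition $\mathsf{vis}$. A state is *visible* if it is labelled $\mathsf{vis}$, and *silent* otherwise.

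▶ **Definition 4** (View). A chain is *live* if it satisfies $\mathbb P_{=1}\Box\,\mathbb P_{=1}\Diamond\,\mathsf{vis}$. An *entry* is a state that is the first visible state on some path from $\iota$. The *view* of a live chain at an entry $e$ is the following chain.

- Its states are the visible states reachable from $e$, and its initial state is $e$.
- It moves from $s$ to $t$ with the probability that $t$ is the next visible state after $s$.
- Its labels are restricted to $O$.

Silent states are eliminated in the same way as the hidden states of [1]. The difference is that hidden states are invisible to the formula, while silent states are invisible only to the observer.

▶ **Definition 5** (Specification). Let $\mathcal C$ be a class of chains labelled over $O$. A formula $\phi$ *specifies* $\mathcal C$ if all of its models are live, every view of a model is bisimilar to a member of $\mathcal C$, and every member of $\mathcal C$ is bisimilar to a view of a model. It *finitely specifies* $\mathcal C$ if the same holds with finite models in place of models.

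We code countable chains by reals in the usual way, taking their states to be natural numbers. The class $\Sigma^1_1$ is always meant in the effective sense, without real parameters.

▶ **Theorem 6.** *Let $\mathcal C$ be a class of chains labelled over $O$ that has countably many members up to bisimilarity.*

1. *Some formula finitely specifies $\mathcal C$ if, and only if, $\mathcal C$ coincides up to bisimilarity with an r.e. class of algebraic chains.*
2. *Some formula specifies $\mathcal C$ if, and only if, the closure of $\mathcal C$ under bisimilarity is $\Sigma^1_1$.*

The construction behind the first part is effective, controls infinite models too, and preserves fields.

▶ **Theorem 7.** *From an algorithm that enumerates a class $\mathcal C$ of algebraic chains labelled over $O$, one can compute a formula $\phi$ with the following properties.*

- *(a) Every model $\mathcal M$ of $\phi$ is live, and each of its views is bisimilar to some $\mathcal A\in\mathcal C$. If $\mathcal M$ is finite, then $\mathcal A$ can be chosen with $\mathbb Q(\mathcal A)\subseteq\mathbb Q(\mathcal M)$.*
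- *(b) For each $\mathcal A\in\mathcal C$, the formula $\phi$ has a finite model over $\mathbb Q(\mathcal A)$ all of whose views are bisimilar to $\mathcal A$.*

For $0<p<1$, the *coin* $\mathcal B_p$ has an unlabelled initial state and one other state, which is labelled with a fixed $a\in O$. Both states move to the $a$-state with probability $p$.

▶ **Corollary 8.** *The class $\{\mathcal B_p\}$ can be finitely specified if, and only if, $p$ is algebraic. It can be specified if, and only if, $p$ is hyperarithmetical.*

The next corollary does not involve views. A *real number field* is a finite extension of $\mathbb Q$ inside $\mathbb R$. A family $\mathcal K$ of such fields is r.e. if the set of algebraic $\alpha$ with $\mathbb Q(\alpha)\in\mathcal K$ is r.e.

▶ **Corollary 9.**

1. *A family $\mathcal K$ is the family of all real number fields over which some fixed formula has a finite model if, and only if, $\mathcal K$ is r.e. and upward closed among real number fields.*
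2. *Let $K$ be a subfield of $\mathbb R$. Every finitely satisfiable formula has a finite model over $K$ if, and only if, $K$ contains all real algebraic numbers.*

Suppose that simple models were allowed to use coins from a fixed finite set of real biases. Eliminating the hidden states would give finite chains over the field generated by these biases. The algebraic numbers in a finitely generated field form a finite extension of $\mathbb Q$. So, by Corollary 9, some finitely satisfiable formula would still have no such model.

Finally, the countability assumption in Theorem 6 is needed. The proof is in Appendix A.

▶ **Proposition 10.** *If $D\subseteq(0,1)$ is uncountable, then no formula specifies or finitely specifies $\{\mathcal B_p\mid p\in D\}$.*

For $D=(0,1)$ this is a $\Sigma^1_1$ class that cannot be specified, so the second part of Theorem 6 fails without the assumption. The first part fails for the class of all finite chains, which $\mathbb P_{=1}\Box\,\mathsf{vis}$ finitely specifies.

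## 4 Reduction from programs to PCTL

In this section we translate probabilistic programs into PCTL. We first express linear equations, then use them to check counters, and finally assemble the formula for a program.

Let $\Gamma$ be a finite set of propositions, called *letters*. In a *$\Gamma$-chain*, each state $s$ carries exactly one letter $\ell(s)$.

We say that $\mathcal M'$ *covers* $\mathcal M$ if there is a map $\rho:S'\to S$ that preserves the initial state, preserves labels apart from fresh auxiliary propositions, and satisfies

$$\sum_{t'\in\rho^{-1}(t)}\mathbf P'(s',t')=\mathbf P(\rho(s'),t)\qquad\text{for all }s'\in S',\ t\in S.$$

Then $\rho$ maps the random path from $s'$ to the random path from $\rho(s')$. Hence it preserves all formulas that avoid the fresh propositions. If $\mathcal M$ is live, then $\rho$ also maps entries to entries, and its graph is a bisimulation between the corresponding views.

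### 4.1 Linear equations

A *constraint* of dimension $d$ consists of affine maps $f_c,g_{c,c'}:\mathbb R^d\to\mathbb R$ with rational coefficients, for $c,c'\in\Gamma$. Given a $\Gamma$-chain and a function $x:S\to[-1,1]^d$, the constraint *holds at* $s$ if

$$f_{\ell(s)}(x(s))=\sum_t\mathbf P(s,t)\,g_{\ell(s),\ell(t)}(x(t)).\tag{1}$$

A *linear system* $\Lambda$ consists of finitely many *global* and *initial* constraints of the same dimension. A *solution* is a function $x:S\to[-1,1]^d$ for which the global constraints hold everywhere and the initial constraints hold at $\iota$. Several systems can be combined by giving them disjoint coordinates.

▶ **Lemma 11.** *From a linear system $\Lambda$ one can compute a formula $\phi_\Lambda$ with the following properties.*

- *(a) Every model of $\phi_\Lambda$ is a $\Gamma$-chain on which $\Lambda$ has a solution.*
- *(b) If $\Lambda$ has a solution $x$ on a $\Gamma$-chain $\mathcal M$, then a model of $\phi_\Lambda$ covers $\mathcal M$. This model is finite if $\mathcal M$ is. It is over $K$ if $\mathcal M$ is over $K$ and $x$ takes values in $K^d$.*

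**Proof.** A *symbol* is a pair $(c,\xi)\in\Gamma\times\{-1,1\}^d$. With each constraint we associate a function of three symbols:

$$h\big((c_0,\xi_0),(c_1,\xi_1),(c_2,\xi_2)\big):=f_{c_0}(\xi_1)-g_{c_0,c_1}(\xi_2).$$

After clearing denominators, all of these functions take integer values in $[-N,N]$ for some integer $N\ge1$.

A *tag* is a tuple $(\delta_0,\delta_1,\delta_2,\delta_3,r,k)$ of four symbols, a *die* $r\in\{1,\dots,2N\}$, and a *clock* $k\in\mathbb Z_4$. We call $\delta_3$ the current symbol. We introduce a fresh proposition for each tag, and use $\mathbb P_{=1}\Box$ and the next operator to require the following of every state.

- (i) Exactly one letter and one tag hold, and the letter is that of the current symbol.
- (ii) If the tag is $(\delta_0,\delta_1,\delta_2,\delta_3,r,k)$, then with probability 1 the next tag has the form $(\delta_1,\delta_2,\delta_3,\cdot,\cdot,k+1)$.
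- (iii) The die of the next tag takes each value with probability $1/(2N)$.

Let $\mathsf{clock}_k$ be the disjunction of the tags with clock $k$, and let $\mathsf{win}_h$ be the disjunction of the tags with $r\le N+h(\delta_0,\delta_1,\delta_2)$. We define:

$$\mathsf{test}_h:=\bigwedge_{k\in\mathbb Z_4}\Big(\mathsf{clock}_k\to\mathbb P_{=1/2}\,\Diamond^{\le3}(\mathsf{clock}_{k+3}\wedge\mathsf{win}_h)\Big).$$

The formula $\phi_\Lambda$ is the conjunction of (i)–(iii), of $\mathbb P_{=1}\Box\,\mathsf{test}_h$ for each global constraint, and of $\mathsf{test}_h$ for each initial constraint.

Consider any chain that satisfies (i)–(iii). Write $\delta(s)=(\ell(s),\xi(s))$ for the current symbol of $s$, and put $y(s)=\mathbb E^s[\xi(s_1)]\in[-1,1]^d$. If $s=s_0$ has clock $k$, then $s_3$ is the only one of $s_0,\dots,s_3$ with clock $k+3$. Its tag begins with $\delta(s_0),\delta(s_1),\delta(s_2)$, and its die is uniform given $s_0,s_1,s_2$. So the probability that $\mathsf{test}_h$ measures at $s$ is

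$$\frac12+\frac1{2N}\,\mathbb E^s\big[h(\delta(s_0),\delta(s_1),\delta(s_2))\big].$$

Since the maps are affine, the expectation equals $f_{\ell(s)}(y(s))-\sum_t\mathbf P(s,t)g_{\ell(s),\ell(t)}(y(t))$. Therefore $s\models\mathsf{test}_h$ if, and only if, $y$ satisfies (1) at $s$. This proves (a).

For (b), we take as states the pairs of a state $s$ of $\mathcal M$ and a tag whose current letter is $\ell(s)$. We start from any such pair with first component $\iota$. From a pair with first component $s$, we independently choose

- a state $t$ with probability $\mathbf P(s,t)$,
- each sign $\xi_i$ to be $1$ with probability $(1+x_i(s))/2$, and
- a uniform die.

We move to $t$, with current symbol $(\ell(t),\xi)$ and the rest of the tag updated as in (ii). This chain covers $\mathcal M$ and satisfies (i)–(iii). Its function $y$ equals $x(s)$ at every pair with first component $s$, so all required tests hold. The claims about finiteness and $K$ follow from the construction. ◀

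### 4.2 Assertions

A function $F:\Gamma^+\to\mathbb Q$ is a *rational series* if $F(c_0\cdots c_n)=u^{\mathsf T}A_{c_0}\cdots A_{c_n}v$ for rational vectors $u,v$ and rational square matrices $A_c$. The pointwise product of two rational series is again one, as is seen by taking Kronecker products. Summing squares is a standard way to test whether such a series vanishes, and the next lemma carries out this test inside a model.

▶ **Lemma 12.** *From a rational series $F$ one can compute a linear system that has a solution on a $\Gamma$-chain $\mathcal M$ if, and only if, $F(\ell(s_0)\cdots\ell(s_n))=0$ for every finite path $s_0\cdots s_n$ from $\iota$. If $\mathcal M$ is finite and over $K$, then the entries of the solution lie in $K$.*

**Proof.** Let $u$, $A_c$, $v$ represent $F^2$. We scale $v$ and the $A_c$ by positive rationals so that $\|v\|_\infty\le1$ and the induced norms satisfy $\|A_c\|_\infty\le1/2$. The resulting series $F'$ is non-negative and has the same zeros as $F$. The global constraints are the coordinates of

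$$x(s)=\sum_t\mathbf P(s,t)\,A_{\ell(s)}\big(v+x(t)\big).$$

The right-hand side is a contraction on bounded functions $S\to\mathbb R^d$, and it preserves the unit ball. So these equations have a unique bounded solution, which takes values in $[-1,1]^d$. It is

$$x(s)=\sum_{n\ge0}\mathbb E^s\big[A_{\ell(s_0)}\cdots A_{\ell(s_n)}v\big].$$

The only initial constraint is $u^{\mathsf T}x(\iota)=0$. It says that $\sum_n\mathbb E^\iota[F'(\ell(s_0)\cdots\ell(s_n))]=0$. As $F'\ge0$ and every finite path has positive probability, this is equivalent to the stated condition. If $\mathcal M$ is finite and over $K$, then $x$ is the unique solution of a finite system of linear equations over $K$. ◀

### 4.3 Programs

A *program* has finitely many integer counters, all initially zero, and a finite directed graph of *locations*, one of which is initial. Each location carries an instruction.

- The instructions `z++`, `z--`, `assert z=0` (for a counter $z$), `show` $B$ (for $B\subseteq O$), `audit`, `pass`, and `fail` have one successor.
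- The instructions `guess`, `flip`, and `toss` have two distinct successors, called *heads* and *tails*.

A *run* is an infinite path from the initial location on which every assertion is true and `show` occurs infinitely often. We take the locations as our letters.

▶ **Definition 13** (Execution). An *execution* of a program is a $\Gamma$-chain together with a function $b:S\to[0,1]$, called the *bias*, that satisfies the following conditions.

- (E0) The visible states are those at `show` locations, and a state at `show` $B$ has observable label $B$.
- (E1) The letters of almost every path from $\iota$ form a run.
- (E2) From a `flip` state, the next location is heads with probability $1/2$. From a `toss` state $s$, it is heads with probability $b(s)$.
- (E3) Every state satisfies $b(s)=\sum_t\mathbf P(s,t)b(t)$.
- (E4) Every `audit` state satisfies $\mathbb P_{=1/2}(\neg\mathtt{fail}\ \mathcal U\ \mathtt{pass})$.

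An execution may resolve guesses in any way that respects these conditions. By (E1), every finite path from $\iota$ spells a prefix of a run. Counter values are determined by that path, and need not be determined by its last state.

▶ **Proposition 14.** *From a program $\Pi$ one can compute a formula $\phi_\Pi$ with the following properties.*

- *(a) Every model of $\phi_\Pi$, with a suitable bias, is an execution of $\Pi$.*
- *(b) Every execution of $\Pi$ is covered by a model of $\phi_\Pi$. If the execution is finite and over $K$, and its bias takes values in $K$, then this model is finite and over $K$.*

**Proof.** Given (E0), condition (E1) is equivalent to four requirements: $\iota$ is at the initial location, transitions follow edges of the program, the chain is live, and all assertions are true on all finite paths from $\iota$. The first three can be written directly in PCTL. So can (E0), (E4), and the condition on flips.

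For a counter $z$, let $\Delta(c)\in\{-1,0,1\}$ be the effect of location $c$ on $z$. Let $\epsilon(c)$ be $1$ if $c$ carries `assert z=0`, and $0$ otherwise. The assertions about $z$ are true exactly when

$$F_z(c_0\cdots c_n):=\big(\Delta(c_0)+\dots+\Delta(c_n)\big)\cdot\epsilon(c_n)$$

vanishes on all finite paths from $\iota$. The two factors are the upper right entries of the products of the matrices

$$\begin{pmatrix}1&\Delta(c)\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&\epsilon(c)\\0&0\end{pmatrix},$$

respectively. So $F_z$ is a rational series, and Lemma 12 applies.

We use one further coordinate $x_0$ and put $b=(1+x_0)/2$. Then (E3) is a global constraint. So is the condition on tosses: for a `toss` location $c$ we take $f_c(x)=(1+x_0)/2$, and let $g_{c,c'}$ be $1$ if $c'$ is the heads successor of $c$ and $0$ otherwise. For all other $c$, both maps are zero.

We apply Lemma 11 to the combined system and add the directly expressed conditions. These are preserved when we pass to a cover. ◀

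**Zero tests**

Programs can assert that a counter is zero, but they have no instruction that branches on this. To obtain one, let $\mathsf{move}(z,z')$ be the loop that repeatedly guesses between executing `z--; z'++` and leaving through `assert z=0`. Let $z'$ be a spare counter with value zero. We test $z$ by guessing between the following two branches.

- Execute `assert z=0`, and report *zero*.
- Execute `z--; z'++`, then $\mathsf{move}(z,z')$, then $\mathsf{move}(z',z)$, and report *non-zero*.

This fragment contains no `show`, so a run that enters it must leave it. Suppose that it is entered with $z=n\ge0$. The first branch can be completed only if $n=0$. The second can be completed only if $n\ge1$, and its loops must then be repeated exactly $n-1$ and $n$ times. So there is exactly one way through the fragment. It reports the truth and restores both counters.

We call the guesses inside these tests *forced*, and all other guesses *free*. With zero tests, counters can compute every partial computable function [13], so from now on we write programs in pseudo-code. A diverging computation is not part of any run.

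## 5 Proofs of the main results

### 5.1 One coin for an algebraic chain

A *recipe* is a tuple $\gamma=(\gamma_0,\dots,\gamma_k)$ of rationals in $[0,1]$, with $k\ge1$. To *perform* it, a program executes `toss` $k$ times and, if it has seen $j$ heads, returns true with probability $\gamma_j$. The last step uses flips and rejection sampling, with each rejected attempt restoring the configuration. If the bias is a constant $X$, then the recipe returns true with probability

$$p_\gamma(X)=\sum_{j=0}^k\gamma_j\binom kjX^j(1-X)^{k-j}.$$

Every $p\in\mathbb Q[X]$ with $0<p<1$ on $[0,1]$ is of this form, a classical fact that also underlies [15]. Indeed, if $p=\sum_ia_iX^i$ and $k\ge\deg p$, then the coefficients are $\gamma_j=\sum_ia_i\binom ji/\binom ki$. As $k\to\infty$, the differences $\gamma_j-p(j/k)$ tend to zero uniformly in $j$.

▶ **Lemma 15.** *Given algebraic numbers $\beta_1,\dots,\beta_m\in(0,1)$, one can compute $\alpha\in(0,1)$ and recipes $\gamma^0,\dots,\gamma^m$ such that*

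- $\mathbb Q(\alpha)=\mathbb Q(\beta_1,\dots,\beta_m)$,
- *$\alpha$ is the only solution of $p_{\gamma^0}(X)=1/2$ in $[0,1]$, and*
- *$p_{\gamma^i}(\alpha)=\beta_i$ for $1\le i\le m$.*

**Proof.** Let $\theta$ be a primitive element of the field. Choose rationals $l<\theta<u$ such that $[l,u]$ contains no other conjugate of $\theta$, and put $\alpha=(\theta-l)/(u-l)$. The minimal polynomial $\mu$ of $\alpha$ has $\alpha$ as its only root in $[0,1]$, and this root is simple. For a small rational $\varepsilon>0$, the polynomial $1/2+\varepsilon\mu$ gives $\gamma^0$.

Write $\beta_i=f(\alpha)$ with $f\in\mathbb Q[X]$. The function $(\beta_i-f)/\mu$ extends continuously to $[0,1]$. We approximate it uniformly by some $g\in\mathbb Q[X]$. If the approximation is close enough, then $f+g\mu$ is so close to the constant $\beta_i$ that it maps $[0,1]$ into $(0,1)$. Its value at $\alpha$ is $\beta_i$, so it gives $\gamma^i$.

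The three conditions are decidable, so suitable data can be found by exhaustive search. ◀

### 5.2 Proof of Theorem 7

Let $n\mapsto\mathcal A_n$ be a partial computable function with range $\mathcal C$. For a state $q$ of $\mathcal A_n$ with successors $q_1,\dots,q_r$, we define:

$$\beta_{q,j}:=\frac{\mathbf P(q,q_j)}{\mathbf P(q,q_j)+\dots+\mathbf P(q,q_r)}\in(0,1)\qquad(1\le j<r).$$

These numbers generate $\mathbb Q(\mathcal A_n)$. We take $\phi=\phi_\Pi$, where $\Pi$ is the following program.

1. Choose a natural number $n$ by free guesses.
2. Compute $\mathcal A_n$. Apply Lemma 15 to the numbers $\beta_{q,j}$. Set $q$ to the initial state of $\mathcal A_n$.
3. `show` the label of $q$.
4. Execute `audit` and perform $\gamma^0$. Execute `pass` if it returns true, and `fail` otherwise.
5. Perform the recipes for $\beta_{q,1},\dots,\beta_{q,r-1}$ in turn until one returns true. If the $j$th does, set $q:=q_j$. If none does, set $q:=q_r$.
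6. Clear all counters except those holding $q$ and the data of step 2, and go to step 3.

**Every execution shows a member of $\mathcal C$**

Let $\mathcal M$, with bias $b$, be an execution. It is live by (E1). Let $e$ be an entry, and let $\pi$ be a path from $\iota$ that ends in $e$ and is otherwise silent. Since $\pi$ spells a prefix of a run, it has completed steps 1 and 2 for some $n$. Write $\mathcal A=\mathcal A_n$, and let $\alpha$ and $\gamma^0=(\gamma_0,\dots,\gamma_k)$ be the computed data.

We condition on $\pi$. The remaining path $s_0s_1\cdots$, with $s_0=e$, has law $\Pr^e$ and almost surely completes $\pi$ to a run. No free guesses remain, so its locations are determined by the outcomes of its flips and tosses. Let $(\mathcal F_t)$ be its natural filtration.

We claim that $b(s)=\alpha$ for every state $s$ reachable from $e$.

By (E3), $b(s_t)$ is a bounded martingale. So it converges almost surely to some $Z\in[0,1]$, and $b(s_t)=\mathbb E[Z\mid\mathcal F_t]$. It suffices to show that $Z=\alpha$ almost surely.

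Let $T$ be the time of the $j$th audit, and let $U_1<\dots<U_k$ be the times of the $k$ tosses that follow it. These stopping times are almost surely finite and at least $j$. Let $Y_i\in\{0,1\}$ indicate that the toss at time $U_i$ gives heads, and put $V=b(s_T)$.

Let $G$ be the multilinear polynomial with $G(y)=\gamma_{y_1+\dots+y_k}$ for $y\in\{0,1\}^k$. It maps $[0,1]^k$ into $[0,1]$, and $G(X,\dots,X)=p_{\gamma^0}(X)$. As flips are fair, (E4) and the Markov property give

$$\mathbb E[G(Y_1,\dots,Y_k)\mid\mathcal F_T]=\tfrac12.$$

Replacing one argument at a time, we obtain

$$G(Y_1,\dots,Y_k)-G(V,\dots,V)=\sum_{i=1}^k(Y_i-V)D_i,$$

where

$$D_i=G(Y_1,\dots,Y_{i-1},1,V,\dots,V)-G(Y_1,\dots,Y_{i-1},0,V,\dots,V).$$

The variable $D_i$ is $\mathcal F_{U_i}$-measurable and satisfies $|D_i|\le1$. By (E2) we have $\mathbb E[Y_i\mid\mathcal F_{U_i}]=b(s_{U_i})$. Hence

$$\mathbb E\,\big|\tfrac12-p_{\gamma^0}(V)\big|\le\sum_{i=1}^k\mathbb E\,\big|b(s_{U_i})-V\big|.$$

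As $j\to\infty$, both $V$ and $b(s_{U_i})$ tend to $Z$ almost surely. Bounded convergence gives $p_{\gamma^0}(Z)=1/2$ almost surely. By Lemma 15 we get $Z=\alpha$, which proves the claim.

Now relate a visible state $s$ to a state $q$ of $\mathcal A$ if some finite path extending $\pi$ ends in $s$ with $q$ as the value of the program variable. Related states have the same observable label, and $e$ is related to the initial state of $\mathcal A$.

Given such a path, consider the joint distribution of the next visible state and of the value of the variable at that time. It is supported on related pairs. Its first marginal is the transition distribution of $s$ in the view. By the claim, every toss gives heads with conditional probability $\alpha$, whatever has happened before. So each recipe in step 5 returns true with conditional probability $\beta_{q,j}$, and the second marginal is the transition distribution of $q$ in $\mathcal A$. The relation is therefore a bisimulation between the view at $e$ and $\mathcal A$.

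Some `toss` state is reachable from $e$. If $\mathcal M$ is finite, then the claim and (E2) express $\alpha$ as a finite sum of transition probabilities. Hence $\mathbb Q(\mathcal A)=\mathbb Q(\alpha)\subseteq\mathbb Q(\mathcal M)$. With Proposition 14(a), this proves (a).

**Every member of $\mathcal C$ is shown**

Let $\mathcal A=\mathcal A_n$. We form a chain on the configurations of $\Pi$. It chooses this $n$ in step 1, resolves all forced guesses correctly, flips fairly, and tosses heads with probability $\alpha$. We take the constant bias $b=\alpha$.

Steps 1 and 2 take finitely many transitions. Whenever step 3 is re-entered, the configuration is determined by $q$, and only finitely many configurations can occur before the next return. So the chain is finite, and it is over $\mathbb Q(\alpha)$. Each round ends almost surely, and each audit is passed with probability $p_{\gamma^0}(\alpha)=1/2$. The chain is therefore an execution.

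By the argument above, its view is bisimilar to $\mathcal A_n$. Proposition 14(b) now gives (b). ◀

In particular, take $\mathcal C$ to be $\{\mathcal B_{1/2}\}$ if a given Turing machine halts, and empty otherwise. Then $\phi$ has a simple model in the first case and no model in the second. This recovers the undecidability of finite and general satisfiability [6, 7].

### 5.3 Finite models

Fix a formula $\phi$, and fix the states, labels, and initial states of two finite chains $\mathcal M$ and $\mathcal A$. Only the propositions in $\phi$, those in $O$, and $\mathsf{vis}$ matter. Each of the following statements can be effectively written as a first-order formula over $(\mathbb R,+,\cdot,<)$ in the entries of the two transition matrices:

- $\mathcal M$ is a model of $\phi$;
- $\mathcal M$ is live and has a view that is bisimilar to $\mathcal A$;
- $\mathcal A$ is minimal.

This is the standard encoding (compare [5]). There are finitely many choices for the transition graphs, the truth sets of subformulas, the entry, and the bisimulation. Once the graphs and truth sets are fixed, the probabilities of path formulas and of transitions in the view are the unique solutions of linear equations.

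By Tarski's theorem [17], sentences of this kind are decidable, and they have the same truth value over the real algebraic numbers. Moreover, a countable set that is definable without parameters is finite and consists of algebraic points.

**Proof of Theorem 6(1).** The "if" direction follows from Theorem 7.

Conversely, let $\phi$ finitely specify $\mathcal C$. Let $\mathcal C'$ be the class of algebraic chains that are bisimilar to a view of a finite model of $\phi$. For each model size this condition is decidable, so $\mathcal C'$ is r.e. It remains to show that every view of a finite model is bisimilar to an algebraic chain.

Let $\mathcal A$ be the minimal chain of a view of a model with $m$ states. Consider all minimal chains that have the states, labels, and initial state of $\mathcal A$, and that are bisimilar to a view of some $m$-state model. Their transition matrices form a definable set. Each bisimilarity class contributes finitely many matrices, because bisimilar minimal chains are isomorphic. By the assumption on $\mathcal C$, the set is countable. So its points are algebraic, and $\mathcal A$ is an algebraic chain. ◀

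**Proof of Corollary 9.** The real number fields over which $\phi$ has a finite model clearly form an upward closed family. This family is r.e., since we can enumerate the finite chains over $\mathbb Q(\alpha)$ and model check each of them.

Conversely, let $\mathcal K$ be r.e. and upward closed. We apply Theorem 7 to the coins $\mathcal B_\alpha$ with $\mathbb Q(\alpha)\in\mathcal K$. Every field in $\mathcal K$ has a generator in $(0,1)$, so by (b) the formula has a finite model over it. By (a), every field over which it has a finite model contains a member of $\mathcal K$. This proves the first part.

For the second part, Tarski's theorem shows that every finitely satisfiable formula has an algebraic model. On the other hand, for algebraic $\alpha\in(0,1)$, Theorem 7 applied to $\{\mathcal B_\alpha\}$ gives a finitely satisfiable formula that has a finite model over $K$ only if $\alpha\in K$. ◀

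### 5.4 Countable models

We use three classical facts. We write $X|_m$ for the first $m$ terms of a sequence $X$.

- (F1) Every countable $\Sigma^1_1$ subset of $2^{\mathbb N}$ is contained in the range of a hyperarithmetical sequence [14, Section 4F].
- (F2) Every hyperarithmetical set is computable from some $H\in2^{\mathbb N}$ that is the only solution $X$ of a condition $\forall j\,\exists m\,R(j,X|_m)$ with $R$ decidable [16, Section II.4].
- (F3) For every $\Sigma^1_1$ set $I\subseteq\mathbb N$ there is a decidable $W$ such that $i\in I$ if, and only if, some $w\in\mathbb N^{\mathbb N}$ satisfies $\forall j\,W(i,w|_j)$ [16, Section I.1].

**Proof of Theorem 6(2).** For a fixed formula, being a live model, being an entry, and the transition probabilities of a view are all arithmetical in the code of a chain. Bisimilarity asserts the existence of a relation and of countably many distributions. So the chains that are bisimilar to a view of a model form a $\Sigma^1_1$ class. This proves the "only if" direction.

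For the converse, we may assume that $\mathcal C$ is closed under bisimilarity and is $\Sigma^1_1$. We first find a uniform description of its members.

Let $\mathcal L$ be the set of formulas built from $O$, the boolean connectives, and the operators $\mathbb P_{\ge\lambda}\bigcirc$, in some effective order. The *theory* $\mathrm{th}(s)$ of a state is the set of formulas of $\mathcal L$ that it satisfies. Bisimilar states have the same theory. Since all states are reachable, bisimilar chains have the same set of theories.

Hence the theories of the states of members of $\mathcal C$ form a countable set. This set is $\Sigma^1_1$, as we can quantify over a member of $\mathcal C$ and a truth assignment that obeys the semantic rules. By (F1), it is contained in a hyperarithmetical sequence $\theta_0,\theta_1,\dots$ of subsets of $\mathcal L$.

Let $\psi_{j,m}$ be the conjunction of the first $m$ formulas of $\mathcal L$, each negated if it is not in $\theta_j$. If $\theta_j$ occurs earlier in the sequence, we put $Q(i,j)=0$. Otherwise we define, with $\sup\emptyset=0$:

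$$Q(i,j):=\inf_m\ \sup\{\lambda\mid\mathbb P_{\ge\lambda}(\bigcirc\psi_{j,m})\in\theta_i\}.$$

The matrix $Q$ is hyperarithmetical. If $\mathrm{th}(s)=\theta_i$ and $j$ is the first index of $\theta_j$, then continuity of measure gives $Q(i,j)=\Pr^s(\mathrm{th}(s_1)=\theta_j)$.

Let $I$ be the $\Sigma^1_1$ set of those $i$ for which $\theta_i$ is the theory of the initial state of some $\mathcal A\in\mathcal C$. For such $i$ and $\mathcal A$, every index reachable from $i$ under $Q$ names the theory of a state of $\mathcal A$. So $Q$ is stochastic on these indices. With initial state $i$ and labels $\theta_j\cap O$, they form a chain $\mathcal A_i$. The pairs $(s,j)$ with $\mathrm{th}(s)=\theta_j$ give a bisimulation between $\mathcal A$ and $\mathcal A_i$. Therefore $\mathcal C$ coincides with $\{\mathcal A_i\mid i\in I\}$ up to bisimilarity.

Choose $H$ and $R$ as in (F2), so that $H$ computes the labels $\theta_j\cap O$ and decides all comparisons between rationals and the partial sums of the rows of $Q$. Choose $W$ for $I$ as in (F3). Our program stores a finite string of oracle bits, and extends it by free guesses whenever it needs a new bit.

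1. Choose $i$ by free guesses. Set $q:=i$ and $j:=0$, and let $w$ be the empty sequence.
2. Diverge unless $W(i,w)$ holds. Append a freely guessed number to $w$.
3. Search for an $m$ such that $R$ holds of $j$ and the first $m$ oracle bits.
4. Compute the label of $q$ with the oracle, and `show` it.
5. Generate the binary digits of a uniform real by flips. After $m$ digits, ask the oracle whether, for some $q'\le m$, the current dyadic interval lies strictly between $\sum_{l<q'}Q(q,l)$ and $\sum_{l\le q'}Q(q,l)$. As soon as it does, set $q:=q'$.
6. Increment $j$ and go to step 2.

A run completes every round. By step 2, its index $i$ lies in $I$. By step 3, every element of $2^{\mathbb N}$ that agrees with its oracle bits satisfies the condition in (F2), so these bits are those of $H$.

In an execution, all oracle answers are therefore correct almost surely. Given any path up to a visible state, step 5 then draws the next value of $q$ according to $Q(q,\cdot)$. The path to an entry fixes some $i\in I$, and the relation used in Section 5.2 shows that the view at this entry is bisimilar to $\mathcal A_i$.

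Conversely, let $i\in I$. We resolve the free guesses according to $i$, a witness for $i\in I$, and $H$, and we resolve the forced guesses correctly. Every round ends almost surely, and there are no tosses or audits. With any constant bias, we obtain a countable execution whose view is bisimilar to $\mathcal A_i$. By Proposition 14, the formula for this program specifies $\mathcal C$. ◀

**Proof of Corollary 8.** The coin $\mathcal B_p$ is bisimilar to an algebraic chain exactly when $p$ is algebraic. Its bisimilarity class is $\Sigma^1_1$ exactly when $\{p\}$ is $\Sigma^1_1$. A real is a $\Sigma^1_1$ singleton exactly when it is $\Delta^1_1$, that is, hyperarithmetical. Both claims now follow from Theorem 6. ◀

## 6 Conclusion

We have determined which countable classes of Markov chains PCTL can specify, up to bisimilarity, when silent states and auxiliary propositions are available. For such classes, the only limits are those that come from describing the models at all: algebraicity and enumerability for finite models, and $\Sigma^1_1$-definability for countable ones. We have also confirmed the view of [1] that transition probabilities are an obstacle to implementation in their own right. Every real algebraic number is indispensable for the finite models of some formula, however many states they have.

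Two questions remain. We have no characterisation of the specifiable classes with uncountably many members, where Proposition 10 shows that a further obstruction appears. We also do not know whether our results hold for the fragment that has only the eventually and always operators.

## A Proof of Proposition 10

**Proof.** We use the fact that PCTL cannot prevent the averaging of similar states, which is also the obstacle discussed in [7].

Suppose that $\phi$ specifies the class. The *type* of a state $s$ records which of the propositions in $\phi$, in $O$, and $\mathsf{vis}$ hold at $s$. It also records the sign of $\Pr^s(\tau)-\lambda$ for every subformula $\mathbb P_{\bowtie\lambda}\tau$ of $\phi$. There are finitely many types.

For each $p\in D$, choose a model with a view bisimilar to $\mathcal B_p$, and a path from its initial state through silent states to the entry of this view. There are only countably many finite sequences of types. So for some $p\ne p'$ the chosen paths $s_0\cdots s_k$ in $\mathcal M$ and $s'_0\cdots s'_k$ in $\mathcal M'$ have the same sequence of types. Let $w_i$ and $w'_i$ be the probabilities of their prefixes up to position $i$.

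We add states $m_0,\dots,m_k$ to the disjoint union of $\mathcal M$ and $\mathcal M'$, and make $m_0$ initial. The state $m_i$ has the label of $s_i$. It moves to states $t$ of $\mathcal M$ and $t'$ of $\mathcal M'$ with the probabilities

$$\frac{w_i\,\mathbf P(s_i,t)}{w_i+w'_i}\qquad\text{and}\qquad\frac{w'_i\,\mathbf P'(s'_i,t')}{w_i+w'_i},$$

except that, for $i<k$, the transitions to $s_{i+1}$ and $s'_{i+1}$ are both redirected to $m_{i+1}$.

Colour each old state with its type, and colour $m_i$ with the type of $s_i$. The transition from $m_i$ to $m_{i+1}$ has probability $(w_{i+1}+w'_{i+1})/(w_i+w'_i)$. So, by downward induction on $i$, the law of the colour sequence from $m_i$ is the mixture, in the ratio $w_i:w'_i$, of the laws from $s_i$ and $s'_i$.

A mixture of two numbers with the same sign has that sign. Induction on subformulas therefore shows that the colour of $m_i$ is its type. Hence the new chain is a model of $\phi$, and $m_k$ is an entry.

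In the view at $m_k$, one successor of $m_k$ moves to an $a$-state with probability $p$, and another does so with probability $p'$. This view is not bisimilar to any coin, which is a contradiction. The new chain is finite if $\mathcal M$ and $\mathcal M'$ are, so the same argument applies to finite specification. ◀
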